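# A sharp square root margin for predicting breathing instabilities in neural fields with dynamic connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short term plasticity makes the stability problem for bumps in excitatory/inhibitory neural fields with Heaviside firing rates nonsmooth. The existing test computes sixteen spectra, one for each choice of perturbation signs at the four bump edges. Cihak and Kilpatrick conjectured that a bump is unstable whenever all sixteen contain a growing complex pair. We disprove this conjecture and find the margin that repairs it for breathing modes. Let $\tau$ be the plasticity timescale. If the breathing eigenvalues have frequencies bounded away from zero and growth rates at least $C\tau^{-1/2}$, then for large $\tau$ the bump is nonlinearly unstable. The order $\tau^{-1/2}$ is optimal. For a class of weak, balanced facilitation and depression on inhibitory synapses, in networks with self-inhibition, breathing begins only when the growth rate reaches $(\gamma_*+o(1))\tau^{-1/2}$, with $\gamma_*$ given in closed form. Below this threshold the bump is exponentially stable to small even perturbations. It is stable to all small perturbations, up to translation, when inhibition onto the excitatory population is global or sufficiently broad. We also construct two networks with the same bump and the same sixteen linear operators, one stable and the other unstable.

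**Key words.** neural fields, short term plasticity, bump attractor, nonlinear stability, piecewise smooth dynamics, averaging

**AMS subject classifications.** 92C20, 45K05, 34C29

## 1. Introduction

Animals can hold the location of a vanished cue in mind for several seconds. Recordings and circuit models attribute this ability to a localized *bump* of persistent neural activity whose position encodes the cue [7, 17]. A bump can serve as a memory only if it survives small disturbances.

Neural fields with Heaviside firing rates reduce this question to the motion of the bump edges [1, 8]. With separate excitatory (E) and inhibitory (I) populations, a typical route to failure is *breathing*: the two bump widths oscillate with growing amplitude [2, 5, 14]. When synapses are static, a $2\times2$ eigenvalue problem locates its onset.

Synapses also facilitate and depress with use [16], so their efficacy can jump at a bump edge. Kilpatrick and Bressloff showed that the linearization then depends on the direction in which each edge moves, and derived sufficient conditions for instability from real eigenvalues [3, 11]. Oscillations violate the fixed sign assumption of this method. Cihak and Kilpatrick [6] met this difficulty in an E/I field, which has sixteen sign cases. They conjectured that the bump is unstable if every case has a complex pair with positive real part [6, §3.2 and Appendix B], and used this rule to classify instabilities. They also suggested that tracking the switches between cases would give a fuller answer. Sign cases have since appeared in fields with astrocytic resources [13], where the spectral analysis again excludes oscillatory perturbations.

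Here we determine how far this test can be trusted when plasticity acts on a long timescale $\tau$. All conclusions concern the full nonlinear field without noise.

- The predicted instability occurs if the breathing eigenvalues have growth rates above $C\tau^{-1/2}$ and frequencies bounded below (Theorem 3.2).
- For a class of weak, balanced plasticity on the I population, we find the exact asymptotic threshold for even perturbations. It lies at a growth rate of order $\tau^{-1/2}$, although plasticity moves the breathing eigenvalues by only $O(\tau^{-1})$ (Theorem 4.1).
- With global or very broad inhibition onto the E population, this gives a stable bump satisfying the hypothesis of the conjecture. It also gives an unstable bump with the same sixteen operators (Corollary 4.5).

Spectra are known to mislead in piecewise linear systems. Continuously matching two stable linear systems gives a stable system in the plane [12], but can give an unstable one in three dimensions [4]. Our obstruction is different, because even the switched system built from the sixteen operators lacks the necessary information. An oscillating edge repeatedly crosses a thin layer of partly adapted synapses, a deterministic counterpart of the blurring described in [6]. That layer depends on a recovery rate which none of the operators contains.

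We introduce the model in Section 2 and prove the sufficient margin in Section 3. Section 4 derives the threshold and the counterexamples. It combines the interface method [1, 8] with averaging [15] and a Lur'e–Popov energy [10]. The threshold is identified by an iteration on growth rates, an idea borrowed from the oscillation theory of delay equations [9].

## 2. The Model

We take the model of [6] without noise and, as there, set both neural time constants to one. For $n\in\{e,i\}$,

$$
\begin{aligned}
\partial_tu_n&=-u_n+w_{ne}*(s_e\chi_e)-w_{ni}*(s_i\chi_i),\\
\tau_{qn}\partial_tq_n&=-q_n+\beta_n(q_{n0}-q_n)\chi_n,\\
\tau_{rn}\partial_tr_n&=1-r_n-\alpha_ns_n\chi_n .
\end{aligned}\tag{2.1}
$$

Here $\chi_n=H(u_n-\theta_n)$ is the firing rate, $q_n$ and $r_n$ describe facilitation and depression, and $s_n=r_n(1+q_n)$ is the synaptic efficacy. The weights are $w_{nm}(x)=A_{nm}e^{-|x|/\sigma_{nm}}$ with $A_{nm}\ge0$. We also allow global inhibition, $\sigma_{ei}=\infty$. Sustained activity drives $q_n$, $r_n$ and $s_n$ to

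$$
Q_n=\frac{q_{n0}\beta_n}{1+\beta_n},\qquad R_n=\frac1{1+\alpha_n(1+Q_n)},\qquad S_n=R_n(1+Q_n).
$$

A *state* consists of $u_n\in C^1_b(\mathbb R)$ and $q_n,\,1-r_n\in L^1(\mathbb R)$, with $0\le q_n\le Q_n$ and $R_n\le r_n\le1$. These ranges contain the rest state and are invariant under any history of activity. Distances are measured in the sum of the $C^1_b$ and $L^1$ norms.

A *regular bump* is an even stationary solution whose profiles $U_n$ exceed $\theta_n$ on $(-a_n,a_n)$, lie strictly below $\theta_n$ for $|x|>a_n$ and at infinity, and have slopes $\mathcal G_n=-U_n'(a_n)>0$. Its plasticity variables equal $(Q_n,R_n)$ inside the active region and $(0,1)$ outside.

Near a regular bump, each active region is an interval $[x^n_-,x^n_+]$, and $u_n\mapsto\chi_n$ is Lipschitz into $L^1$. Convolution with $w_{nm}$ is bounded from $L^1$ to $C^1_b$. Thus (2.1) is locally a Lipschitz differential equation in a Banach space, once $q_n$ and $r_n$ are truncated to their invariant ranges in the products. It has unique local solutions, and their edges are $C^1$ in time.

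We call the bump *exponentially stable* if there are $C,c>0$ such that every solution starting at a sufficiently small distance $d_0$ stays within $Cd_0e^{-ct}$ of a translate of the bump, shifted by at most $Cd_0$. We call it *unstable* if solutions starting arbitrarily close reach a fixed distance from the set of all translates.

To prove instability, it suffices to find even solutions that start arbitrarily close and leave a fixed small ball. Indeed, an even state near the translate by $\Delta$ is equally near the translate by $-\Delta$, which forces $\Delta$ to be small.

## 3. Spectral Analysis

Throughout, we write $\varepsilon=\tau^{-1/2}$.

### 3.1. Interface Equations

Fix a reference center $\Delta_0$. Define the outward displacement of each edge and the excess output on each side by

$$
y^n_\pm=\pm(x^n_\pm-\Delta_0)-a_n,\qquad
M^n_\pm=\int_{\pm(x-\Delta_0)>0}\big(s_n\chi_n-S_n\mathbf 1_{|x-\Delta_0|<a_n}\big)\,dx .
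$$

Let $\Pi$ be the $L^1$ distance of the plasticity variables from their stationary profiles centered at $\Delta_0$. Set $\mathcal S^e=1$ and $\mathcal S^i=-1$.

**Lemma 3.1.** *Given a regular bump and $\eta>0$, there is a ball $\mathcal B$ about the bump in which*

$$
\dot y^n_\pm=-y^n_\pm+\sum_{m=e,i}\frac{\mathcal S^m}{\mathcal G_n}\Big[w_{nm}(a_n-a_m)M^m_\pm+w_{nm}(a_n+a_m)M^m_\mp\Big]+\mathcal R^n_\pm,\tag{3.1}
$$

*with $|\mathcal R|\le\eta(|y|+\Pi)+CF$. The center $\Delta_0$ may be the E centroid of any state in $\mathcal B$. The term $F$ is the part of $\Pi$ lying outside fixed small intervals around the edges, and outside those intervals $\chi_n$ keeps its stationary value.*

*Proof.* Let $d$ be the radius of $\mathcal B$. The edges and the points $\Delta_0\pm a_n$ lie within $Cd$ of $\pm a_n$, and these are the intervals we use. Differentiating the threshold condition gives $\dot y^n_\pm=\partial_tu_n/|\partial_xu_n|$ at $x^n_\pm$. The denominator is $\mathcal G_n+O(d)$. The numerator is

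$$
U_n(a_n+y^n_\pm)-\theta_n+\sum_m\mathcal S^m\int w_{nm}(x^n_\pm-x)\big(s_m\chi_m-S_m\mathbf 1_{|x-\Delta_0|<a_m}\big)dx .
$$

Since $U_n'$ is Lipschitz, $U_n(a_n+y^n_\pm)-\theta_n=-\mathcal G_ny^n_\pm+O(|y|^2)$. The bracket in the integral has $L^1$ norm $O(|y|+\Pi)$, of which $O(F)$ lies outside the intervals. Inside them, the kernel is within $O(d)$ of its value at the stationary edges. Now take $d$ small. ∎

If only the activities $u_n$ are perturbed initially, then $F\equiv0$ while the solution stays in $\mathcal B$.

### 3.2. Eigenvalues and Sign Cases

A sign case of [6, §3.2] declares each edge to be displaced inward or outward. Eliminating the auxiliary fields from the equations there gives the following description. A nonreal $\lambda$ is an eigenvalue when (3.1), without its remainder, has a nonzero solution proportional to $e^{\lambda t}$ under the substitution $M^n_\pm=G^n_\pm(\lambda)y^n_\pm$, where

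$$
G^n_\pm(\lambda)=\begin{cases}S_n,&\text{inward},\\[2pt]
1+\dfrac{R_nQ_n\lambda_{qn}}{\lambda+\lambda_{qn}}-\dfrac{(1-R_n)\lambda_{rn}}{\lambda+\lambda_{rn}},&\text{outward},\end{cases}
\qquad
\lambda_{qn}=\frac{1+\beta_n}{\tau_{qn}},\quad\lambda_{rn}=\frac1{R_n\tau_{rn}} .\tag{3.2}
$$

The three facilitation parameters $\beta_n$, $q_{n0}$ and $\tau_{qn}$ enter the sixteen operators only through the two combinations $Q_n$ and $\lambda_{qn}$. The auxiliary facilitation field decays at rate $\lambda_{qn}$ and is driven with coefficient $Q_n\lambda_{qn}$. Every other coefficient involves facilitation only through $Q_n$.

Four sign cases are symmetric under reflection. We call their eigenvalues with even eigenfunctions *breathing eigenvalues*. The nonreal ones solve

$$
\det\big[(\lambda+1)I-\mathbf W\operatorname{diag}(G^e(\lambda),G^i(\lambda))\big]=0,\qquad
\mathbf W_{nm}=\frac{\mathcal S^m}{\mathcal G_n}\big[w_{nm}(a_n-a_m)+w_{nm}(a_n+a_m)\big].\tag{3.3}
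$$

### 3.3. A Margin That Guarantees Instability

The next result allows plasticity of any bounded strength on both populations.

**Theorem 3.2.** *For every $K_0\ge1$ there are $C_0$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$, and consider a regular bump with*

$$
A_{nm},\ Q_n,\ \alpha_n,\ 1/\mathcal G_n\le K_0,\qquad \lambda_{qn},\ \lambda_{rn}\le K_0/\tau .
$$

*If each of the four symmetric sign cases has a breathing eigenvalue with $|\operatorname{Im}\lambda|\ge1/K_0$ and $\operatorname{Re}\lambda\ge C_0\tau^{-1/2}$, then the bump is unstable.*

*Proof.* Constants in this proof depend only on $K_0$. Perturb only the activities, evenly and so that an edge moves. Take $\Delta_0=0$ and $y=(y^e_+,y^i_+)$.

Let $\varphi_n(y)=y$ for $y\ge0$ and $\varphi_n(y)=S_ny$ for $y<0$. Then $M^n_\pm=\varphi_n(y^n_+)+O(\Pi)$. Lemma 3.1 with $\eta=\varepsilon$, together with the plasticity equations, gives

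$$
\dot y=\mathbf F(y)+O(\Pi+\varepsilon|y|),\qquad \dot\Pi\le C\varepsilon^2(\Pi+|y|).
$$

Here $\mathbf F(y)=-y+\mathbf W(\varphi_e(y_1),\varphi_i(y_2))^{T}$ is continuous, and equals $J_jy$ on the $j$th quadrant for a constant matrix $J_j$.

For $|\operatorname{Im}\lambda|\ge1/K_0$, the outward gain in (3.2) is $1+O(\varepsilon^2)$. The assumed eigenvalue therefore satisfies $\det(\lambda I-J_j)=O(\varepsilon^2)$. So $J_j$ has an eigenvalue within $O(\varepsilon)$ of $\lambda$. The other eigenvalue is then its conjugate, which is far from $\lambda$, and the distance improves to $O(\varepsilon^2)$. For large $\tau$, we conclude that $\operatorname{tr}J_j\ge2(C_0-1)\varepsilon$ and that the frequency of $J_j$ is at least $1/(2K_0)$.

Write $y\wedge y'=y_1y_2'-y_2y_1'$. The determinant of the quadratic form $y\wedge J_jy$ is the squared frequency of $J_j$, and its $y_1^2$ coefficient is nonnegative. The form is therefore uniformly positive definite. Hence $V(y)=(y\wedge\mathbf F(y))^{1/2}$ is Lipschitz and comparable to $|y|$.

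By the Cayley–Hamilton theorem, $y\wedge J_j^2y=(\operatorname{tr}J_j)\,y\wedge J_jy$. Thus $V$ grows at rate at least $(C_0-1)\varepsilon$ along the flow of $\mathbf F$. Along the true solution, almost everywhere,

$$
\dot V\ge(C_0-C)\varepsilon V-C\Pi .
$$

The quantity $V-\Pi/\varepsilon$ is initially positive. While it is positive, its derivative is at least $(C_0-C')\varepsilon V$. Taking $C_0=C'+1$, we see that it grows exponentially until the solution leaves $\mathcal B$. ∎

## 4. Low Dimensional Description of Breathing Near Onset

To test the sharpness of this margin, we choose plasticity that leaves the stationary activity profiles unchanged. Remove plasticity from the E population. Fix $0<\nu<1<\mu$ and $Q>0$, and set

$$
\tau_{ri}=\tau,\qquad\tau_{qi}=\frac\tau\nu,\qquad\beta_i=\frac\mu\nu-1,\qquad q_{i0}=\frac{Q\mu}{\mu-\nu},\qquad\alpha_i=\frac Q{1+Q}.\tag{4.1}
$$

Facilitation then builds up at rate $\mu/\tau$ and fades at rate $\nu/\tau$. Since $Q_i=Q$ and $S_i=1$, facilitation and depression cancel under sustained activity. The profiles $U_n$ are those of the network with static synapses, whose breathing matrix is $J=\mathbf W-I$.

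A *Hopf family* is a family of static networks with regular bumps, indexed by $\tau\to\infty$, with these properties:

- The weights are fixed, except that $\sigma_{ei}$ may tend to infinity, and $A_{ii}>0$.
- The half-widths $a_n$ and slopes $\mathcal G_n$ have finite positive limits.
- The eigenvalues $\rho\pm i\omega$ of $J$ satisfy $\lim\omega>0$ and $\sqrt\tau\,\rho\to\gamma\in\mathbb R$.

Appendix A gives explicit examples. Define

$$
W=\frac{w_{ii}(0)+w_{ii}(2a_i)}{\mathcal G_i},\qquad
k=Q\Big(\mu+\frac{Q-\nu}{1+Q}\Big),\qquad
\Phi_0=\frac{\pi^2+4+14\zeta(3)}{32\pi^2},
$$

where $\zeta$ is the Riemann zeta function, and let

$$
\gamma_*=\lim_{\tau\to\infty}2\sqrt{\Phi_0Wk}.\tag{4.2}
$$

Numerically, $2\sqrt{\Phi_0}\approx0.62$.

**Theorem 4.1.** *Add the plasticity (4.1) to a Hopf family. There is $Q_0>0$, depending on $\mu$, $\nu$ and the limiting bump but not on $\gamma$, such that the following hold for each $Q\in(0,Q_0]$ and all sufficiently large $\tau$.*

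*(a) If $\gamma>\gamma_*$, the bump is unstable to even perturbations.*

*(b) If $\gamma<\gamma_*$, the bump is exponentially stable to even perturbations.*

*(c) If $\gamma<\gamma_*$ and $\tau^2\le\sigma_{ei}\le\infty$, the bump is exponentially stable, with no symmetry assumed.*

In the proof, constants $C$ and $c$ are independent of $\tau$ and of the solution. Those that may depend on $\tau$ are written $C_\tau$.

### 4.1. Plasticity Profile Evolution

Drop the index $i$ from $q$ and $\chi$, and let $g=s_i-1$ be the excess efficacy, so that $|g|\le Q$. Direct calculation from (2.1) gives

$$
\partial_tq=\varepsilon^2\big[\mu\chi(Q-q)-\nu(1-\chi)q\big],\qquad\partial_tg=\varepsilon^2(f-\Lambda g),\tag{4.3}
$$

where

$$
\begin{aligned}
f&=\chi\,(Q-q)\Big(\frac\mu{1+q}-\frac1{1+Q}\Big)+(1-\chi)\,q\Big(1-\frac\nu{1+q}\Big),\\
\Lambda&=1+\chi\Big(\alpha_i(1+q)-\frac{\mu(Q-q)}{1+q}\Big)+(1-\chi)\frac{\nu q}{1+q}.
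\end{aligned}
$$

We require $\mu Q_0\le1/2$. Since $\nu<1<\mu$, we then have

$$
\tfrac12\le\Lambda\le2,\qquad c\,|q-Q\chi|\le f\le\mu\,|q-Q\chi| .\tag{4.4}
$$

Switching a site on or off thus produces extra inhibitory efficacy. For a rested site that has just been switched on, and a saturated site that has just been switched off, the source $f$ equals respectively

$$
k_{\rm out}=Q\Big(\mu-\frac1{1+Q}\Big),\qquad k_{\rm in}=Q\Big(1-\frac\nu{1+Q}\Big).
$$

Note that $k=k_{\rm out}+k_{\rm in}$.

At the two I edges, use outward coordinates $g_\pm(y)=g(\Delta_0\pm(a_i+y))$, and similarly for $q_\pm$ and $f_\pm$. For $y<-a_i$, extend these functions by their stationary interior values. Write

$$
y_\pm=y^i_\pm=\xi\pm\delta,\qquad y^e_\pm=\xi_e\pm\delta_e,\qquad z=J_{ie}\xi_e-J_{ee}\xi,
$$

$$
m_\pm=\int_{-\infty}^{y_\pm}g_\pm\,dy,\qquad m=\frac{m_++m_-}2,\qquad m_o=\frac{m_+-m_-}2 .
$$

Then $M^e_\pm=y^e_\pm$ and $M^i_\pm=y_\pm+m_\pm$. Take even and odd parts of (3.1), using $J_{ii}=-1-W$ and

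$$
\mathcal G_n=\sum_m\mathcal S^m\big[w_{nm}(a_n-a_m)-w_{nm}(a_n+a_m)\big].
$$

This yields

$$
\begin{aligned}
\dot\xi&=z+2\rho\xi-Wm+\mathcal E_1,\\
\dot z&=-\Omega^2\xi-Bm+\mathcal E_2,\\
\dot\delta&=-(1+W_o)\delta-W_om_o+\mathcal E_3,
\end{aligned}\tag{4.5}
$$

with $|\mathcal E|\le C(|\mathcal R|+|\delta_e|)$. The coefficients

$$
\Omega^2=\det J,\qquad B=\Omega^2+1+W+2\rho,\qquad W_o=\frac{w_{ii}(0)-w_{ii}(2a_i)}{\mathcal G_i}
$$

have positive limits. The E centroid obeys

$$
\dot\delta_e=K_e(\delta_e-\delta-m_o)+O(|\mathcal R|),\qquad K_e=\frac{w_{ei}(a_e-a_i)-w_{ei}(a_e+a_i)}{\mathcal G_e}=O(1/\sigma_{ei}).\tag{4.6}
$$

For even solutions we take $\Delta_0=0$, and then $\delta=\delta_e=m_o=0$.

We measure the edges and the layers by

$$
X=|\xi|+|z|+|\delta|,\qquad N=\frac1Q\sum_\pm\Big(\frac{2\mu}\nu\|q_\pm-Q\mathbf 1_{y<0}\|_1+\|g_\pm\|_1\Big),
$$

and put $L=X+N+\varepsilon^{-2}|\mathcal E|$. For fixed $Q$, the quantities $N$ and $\Pi$ are comparable. At each edge, $\chi$ differs from $\mathbf 1_{y<0}$ on a set of length $|y_\pm|$. Hence (4.3) and (4.4) give

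$$
\dot N\le\varepsilon^2\big(-\tfrac\nu2N+CX\big),\qquad\|\partial_tg_\pm\|_1\le C\varepsilon^2L,\tag{4.7}
$$

with $C$ independent of $Q$. The same calculation away from the edges gives $F(t)\le CF(0)e^{-\nu\varepsilon^2t/2}$.

### 4.2. Energy and Amplitude Equations

Freeze $g$ at its current value and drop $\mathcal E$. Since $|g|\le Q$, the map

$$
(\xi,\delta)\mapsto\big(-Bm/\Omega^2,\ -W_om_o/(1+W_o)\big)
$$

is a contraction when $Q_0$ is small. So (4.5) has a unique instantaneous equilibrium, whose edges we call $y^*_\pm$. This equilibrium is Lipschitz in $g\in L^1$. It therefore has size $O(QN)$ and speed $O(\varepsilon^2L)$.

Let tildes denote deviations from it, so that $\tilde m_\pm=\int_{y^*_\pm}^{y_\pm}g_\pm\,dy$. The deviations satisfy (4.5) with errors $O(\varepsilon^2L)$. Define the breathing amplitude $\mathcal A\ge0$ by

$$
\Omega^2\mathcal A^2=\tilde z^2+\Omega^2\tilde\xi^2+D\tilde\delta^2+B\sum_\pm\int_{y^*_\pm}^{y_\pm}(y_\pm-y)g_\pm(y)\,dy,\qquad D=\frac{B(1+W_o)+W\Omega^2}{W_o}.
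$$

For small $Q_0$, the amplitude is comparable to $|\tilde\xi|+|\tilde z|+|\tilde\delta|$. Thus $\mathcal A\le CL$ and $X\le C(\mathcal A+QN)$, with $C$ independent of $Q$. Reducing $Q_0$ for the last time, we obtain from (4.7)

$$
\dot N\le\varepsilon^2\big(-\tfrac\nu4N+C\mathcal A\big).\tag{4.8}
$$

From now on, $Q$ is fixed and constants may depend on it.

Differentiating the energy gives

$$
\Omega^2\mathcal A\dot{\mathcal A}=(\Omega^2\tilde\xi+B\tilde m)(2\rho\tilde\xi-W\tilde m)-(D\tilde\delta+B\tilde m_o)\big((1+W_o)\tilde\delta+W_o\tilde m_o\big)+O(\varepsilon^2\mathcal AL).
$$

For a pair of profiles $\psi=(\psi_+,\psi_-)$, define

$$
\mathcal D[\psi]=\frac12\sum_\pm\tilde y_\pm\int_{y^*_\pm}^{y_\pm}\psi_\pm\,dy .
$$

This functional is linear and nondecreasing in $\psi$, and $\mathcal D[g]=\tilde\xi\tilde m+\tilde\delta\tilde m_o$. Therefore

$$
\mathcal A\dot{\mathcal A}=2\rho\tilde\xi^2-W\mathcal D[g]-\mathcal H+O(\varepsilon\mathcal A|\tilde m|+\varepsilon^2\mathcal AL),\tag{4.9}
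$$

where

$$
\Omega^2\mathcal H=BW\tilde m^2+D(1+W_o)\tilde\delta^2+2B(1+W_o)\tilde\delta\tilde m_o+BW_o\tilde m_o^2 .
$$

The form $\mathcal H$ is positive definite because $DW_o>B(1+W_o)$.

We next average over one *cycle*, meaning a time interval of length $h=2\pi/\Omega$. Let $p(u)=\pi^{-1}\arccos(\min(u,1))$ for $u\ge0$. Let $\kappa(y)$ equal $k_{\rm out}$ for $y>0$ and $k_{\rm in}$ for $y<0$. Define

$$
P_b(y)=\kappa(y)\,p(|y|/b),\qquad\langle\psi\rangle_b=\frac1{2\pi b^2}\sum_\pm\int_{-b}^b\psi_\pm(y)\sqrt{b^2-y^2}\,dy .
$$

Then $|\langle\psi\rangle_b|\le C\|\psi\|_1/b$. Placing $P_{b'}$ at both edges gives

$$
\langle P_{b'}\rangle_b=k\,\Phi(b'/b),\qquad\Phi(u)=\frac1\pi\int_0^1p(y/u)\sqrt{1-y^2}\,dy .\tag{4.10}
$$

The function $\Phi$ is increasing. Appendix B shows that $\int_0^\infty\Phi(e^{-vs})\,ds=\Phi_0/v$ for every $v>0$.

**Lemma 4.2.** *Suppose a cycle $I$ begins with $\mathcal A=b>0$. Suppose also that $L\le Cb$ and $N+|\delta|\le\vartheta b$ on $I$, where $\varepsilon\le\vartheta\le1$. Then*

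$$
\int_I\tilde\xi^2dt=\tfrac12hb^2(1+O(\vartheta)),\qquad\Big\|\int_If_\pm\,dt-hP_b\Big\|_1\le C\vartheta b .
$$

*Moreover, for every time independent $\psi$ with $|\psi|\le1$,*

$$
\int_I\mathcal D[\psi]\,dt=hb^2\langle\psi\rangle_b+O\big(\sqrt\vartheta\,b\,\|\psi\|_1+\varepsilon^2b^2\big).
$$

*Proof.* The first two equations in (4.5) form a harmonic oscillator with forcing $O(\vartheta b)$. Also, $\mathcal A^2=\xi^2+z^2/\Omega^2+O(\vartheta b^2)$. Hence $y_\pm$, $\tilde y_\pm$ and $\tilde\xi$ all equal $Y(t)+O(\vartheta b)$, where $Y(t)=b\cos(\Omega t+\phi)$ for some phase $\phi$. This proves the first claim.

Replacing $q_\pm$ by $Q\mathbf 1_{y<0}$ and $y_\pm$ by $Y$ changes $f_\pm$ by $O(\vartheta b)$ in $L^1$. The result is $\kappa(y)|\mathbf 1_{y<Y}-\mathbf 1_{y<0}|$, whose integral over $I$ is $hP_b$. This proves the second claim.

For the third, freeze $y^*_\pm$ at the start of the cycle, at a cost of $O(\varepsilon^2b^2)$. The coefficient of $\frac12\psi_\pm(y)$ is then

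$$
\int_I\tilde y_\pm\big(\mathbf 1_{y<y_\pm}-\mathbf 1_{y<y^*_\pm}\big)dt=\int_IY\,\mathbf 1_{y<Y}\,dt+O(\sqrt\vartheta\,b).
$$

Here we used that $\int_IY\,dt=0$, and that $|Y-y|\le C\vartheta b$ holds for a time $O(\sqrt\vartheta)$, uniformly in $y$. The last integral equals $(h/\pi)\sqrt{(b^2-y^2)_+}$. ∎

Formally, (4.9) and the lemma suggest the amplitude equation

$$
\frac d{dt}\log\mathcal A(t)=\rho-\varepsilon^2Wk\int_{-\infty}^t\Phi\Big(\frac{\mathcal A(t')}{\mathcal A(t)}\Big)dt' .
$$

A growing solution $\mathcal A=e^{v\varepsilon t}$ requires $v+\gamma_*^2/(4v)=\gamma$ in the limit. This has a positive root exactly when $\gamma\ge\gamma_*$. We now prove that this formal threshold is correct.

### 4.3. Growth Above Threshold

*Proof of Theorem 4.1(a).* Perturb only the activities, evenly and so that an edge moves. Then $N(0)=0$, $F\equiv0$ and $\mathcal A(0)>0$. Choose $\mathcal B$ small enough that $L\le2(X+N)$.

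Let $v=\gamma/2$ and $b_j=\mathcal A(jh)$. We claim that, while the solution stays in $\mathcal B$,

$$
N(jh)\le b_j\quad(j\ge0),\qquad b_j\ge e^{v\varepsilon h}b_{j-1}\quad(j\ge1).
$$

Assume these inequalities up to index $j$. By Gronwall's inequality, $L\le Cb_l$ on the cycle $[lh,(l+1)h]$ for each $l\le j$. By (4.7), on that cycle

$$
N\le C\varepsilon^2\sum_{l'\le l}b_{l'}\le C\varepsilon b_l .\tag{4.11}
$$

Thus Lemma 4.2 applies to all these cycles with $\vartheta=C\varepsilon$, where $C$ is independent of $j$.

Let $\psi=g(\cdot,jh)$. Integrating (4.3) gives $\psi_\pm=\varepsilon^2h\sum_{l<j}P_{b_l}$, with an $L^1$ error of at most $C\varepsilon^3\sum_{l<j}b_l\le C\varepsilon^2b_j$. Since $\Phi$ is increasing,

$$
\langle\psi\rangle_{b_j}\le\varepsilon^2hk\sum_{l\ge1}\Phi(e^{-v\varepsilon hl})+C\varepsilon^2\le\frac{\varepsilon k\Phi_0}v+C\varepsilon^2 .
$$

On the cycle starting at $jh$, we have $\|g-\psi\|_1=O(\varepsilon^2b_j)$, $\|\psi\|_1+|\tilde m|=O(\varepsilon b_j)$ and $\mathcal H=O(\varepsilon^2b_j^2)$. Integrating (4.9) gives, uniformly in $j$,

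$$
b_{j+1}^2\ge b_j^2\Big[1+2\varepsilon h\Big(\gamma-\frac{\gamma_*^2}{4v}-o(1)\Big)\Big].
$$

Because $\gamma>\gamma_*$, we have $\gamma-\gamma_*^2/(4v)>v$. Hence $b_{j+1}\ge e^{v\varepsilon h}b_j$ for small $\varepsilon$, and (4.11) completes the induction. The amplitude grows exponentially until the solution leaves $\mathcal B$. ∎

### 4.4. Decay Below Threshold

To prove stability, we must control every solution, including those that begin with an arbitrary layer. We first show that the amplitude cannot greatly exceed the size of the existing layer. We then show that the oscillation is negligible most of the time, which lets the layer fade.

By (4.3) and (4.4), $g\ge-Qe^{-\varepsilon^2t/2}$. After the time $4\varepsilon^{-2}\log(1/\varepsilon)$, we therefore have

$$
\hat g:=g+\varepsilon^2\ge0,\qquad\partial_t\hat g\ge\varepsilon^2(f-2\hat g).\tag{4.12}
$$

Young's inequality turns (4.9) into

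$$
\mathcal A\dot{\mathcal A}\le2\rho\tilde\xi^2-W\mathcal D[\hat g]-\tfrac12\mathcal H+C\varepsilon^2\mathcal AL,\qquad\mathcal D[\hat g]\ge0 .\tag{4.13}
$$

The next two lemmas concern solutions of (4.3) and (4.5) that satisfy (4.12). These relations are unchanged when all lengths and $\mathcal E$ are multiplied by a common factor, so we may normalize the scale.

**Lemma 4.3.** *Let $\gamma<\gamma_*$ and $C_1>0$. There is $K$ such that the following holds for all small $\varepsilon$ and all $\ell>0$. If $X(0)+N(0)\le\ell$ and*

$$
|\mathcal E(t)|\le C_1\varepsilon^2\Big(\ell+\sup_{[0,t]}(X+N)\Big)\qquad(0\le t\le t_*),
$$

*then $\mathcal A(t)\le K\big(\ell+\sup_{[0,t]}N\big)$ for $0\le t\le t_*$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples with $K\to\infty$ and $\varepsilon\to0$. Let $t_1$ be the first time at which equality holds, and normalize $\mathcal A(t_1)=1$.

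On $[0,t_1]$ we have $\mathcal A\le1$, $\ell+N=o(1)$ and $L\le C$. The last equation of (4.5) gives $\delta=o(1)$. By (4.13), $\dot{\mathcal A}\le C\varepsilon(\mathcal A+\varepsilon)$, so

$$
\mathcal A(t)+\varepsilon\ge e^{-C\varepsilon(t_1-t)} .
$$

Since $\mathcal A(0)=o(1)$, it follows that $\varepsilon t_1\to\infty$. Count cycles backward by setting $b_j=\mathcal A(t_1-jh)$. For each fixed $T_1$, the amplitudes $b_j$ with $j\le T_1/(\varepsilon h)$ are bounded away from zero. Lemma 4.2 applies to the corresponding cycles with $\vartheta=o(1)$.

Call a real number $v$ *admissible* if, for every $T_1$, the inequalities

$$
b_{j-1}\le e^{v\varepsilon h}b_j,\qquad1\le j\le T_1/(\varepsilon h),
$$

hold eventually along the sequence. The bound on $\dot{\mathcal A}$ shows that all large $v$ are admissible. No negative $v$ is admissible, because $b_1\le1=b_0$.

Let $v>0$ be admissible, and fix $T_1$ and $T_2$. Consider the cycle starting at $t_1-jh$, where $1\le j\le T_1/(\varepsilon h)$. Put

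$$
\psi_\pm=(1-3T_2\varepsilon)\,\varepsilon^2\int f_\pm\,dt,
$$

where the integral runs over the preceding $\lfloor T_2/(\varepsilon h)\rfloor$ cycles. By (4.12), $\hat g\ge\psi$ throughout the current cycle. Both $\|\psi\|_1$ and $\|\psi\|_\infty$ are $O(\varepsilon)$.

Admissibility gives $b_{j+l}\ge e^{-v\varepsilon hl}b_j$ for the preceding cycles. Lemma 4.2, (4.10) and the monotonicity of $\Phi$ then imply

$$
\langle\psi\rangle_{b_j}\ge\varepsilon k\int_0^{T_2}\Phi(e^{-vs})\,ds-o(\varepsilon).
$$

Integrating (4.13) over the current cycle gives, uniformly in $j$,

$$
\log\frac{b_{j-1}}{b_j}\le\varepsilon h\Big(\gamma-Wk\int_0^{T_2}\Phi(e^{-vs})\,ds+o(1)\Big).
$$

Since $T_2$ is arbitrary, every number greater than $\gamma-\gamma_*^2/(4v)$ is admissible. However,

$$
\gamma-\frac{\gamma_*^2}{4v}\le v-(\gamma_*-\gamma).
$$

Taking $v$ just above the infimum of the admissible numbers gives a contradiction. ∎

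**Lemma 4.4.** *Fix $T$ and $C_2$. If $L\le C_2\ell$ on $[0,T\varepsilon^{-2}]$, then the time average of $\mathcal A/\ell$ over this interval tends to zero as $\varepsilon\to0$, uniformly over such solutions.*

*Proof.* Normalize $\ell=1$. Divide the interval into blocks of $\lfloor\varepsilon^{-3/2}\rfloor$ cycles, leaving a remainder of negligible length. On each block, (4.13) gives

$$
\int\big(\mathcal D[\hat g]+\mathcal H\big)\,dt\le C\varepsilon^{-1/2}.\tag{4.14}
$$

So all but $O(\varepsilon^{-1})$ of the cycles in the block have $\int\mathcal H\,dt\le\varepsilon^{1/2}$. On such a cycle, $\tilde m$ and $\tilde\delta$ are uniformly $o(1)$, because they are uniformly Lipschitz in time. By (4.5), there are $b\ge0$ and $\phi$ such that throughout the cycle

$$
\tilde y_\pm=b\cos(\Omega t+\phi)+o(1),\qquad\mathcal A\le Cb+o(1).
$$

Fix $\eta>0$, and call such a cycle *live* if $b\ge\eta$.

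Let $Z$ be the interval of radius $\eta/4$ about the value of $y^*_+$ at the start of the block. During the block, $y^*_+$ moves by only $O(\varepsilon^{1/2})$. In a live cycle, each site of $Z$ is therefore active for a time at least $h/4$ and inactive for a time at least $h/4$. Since $q$ changes by $O(\varepsilon^2)$ per cycle, (4.4) gives $\int f_+\,dt\ge c$ on $Z$.

By (4.12), after $j$ live cycles we have $\hat g_+\ge cj\varepsilon^2$ on $Z$ for the rest of the block. In the next live cycle, $\tilde y_+\ge\eta/2$ for a time at least $h/4$. That cycle contributes at least $c\eta^2j\varepsilon^2$ to (4.14). Summing over $j$ shows that there are $O(\eta^{-1}\varepsilon^{-5/4})$ live cycles, which is a vanishing fraction of the block.

The average of $\mathcal A$ is therefore at most $C\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.1(b) and (c).* Choose $C_*\ge1$ with $X+N\le C_*(\mathcal A+N)$, and then choose $T$ with $C_*e^{-\nu T/8}\le1/4$. By Lemma 3.1, we can take $\mathcal B$ so small that

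$$
|\mathcal R|\le\varepsilon^4(|\delta_e|+X+N)+\bar F,\qquad\bar F(t)=C_\tau d_0e^{-\nu\varepsilon^2t/2},
$$

where $d_0$ is the initial distance from the bump. Before (4.12) takes effect, this distance grows by at most a factor $C_\tau$. We divide the later evolution into windows and work for as long as the solution stays in $\mathcal B$.

At the start of a window, reset $\Delta_0$ to the current E centroid, so that $\delta_e=0$. Let $\ell$ be the value of $X+N+\varepsilon^{-4}\bar F$ at that moment. In case (b), $\delta_e$ remains zero. In case (c), $K_e=O(\varepsilon^4)$, so (4.6) gives

$$
|\delta_e|\le C\varepsilon^2\big(\ell+\sup(X+N)\big)
$$

for a time $T\varepsilon^{-2}$. The supremum is over the elapsed part of the window.

In both cases Lemma 4.3 applies. Combining it with (4.8) and Gronwall's inequality gives $L\le C\ell$ for a time $T\varepsilon^{-2}$.

Lemma 4.4 now provides a time in the second half of this interval at which $\mathcal A=o(\ell)$. We end the window there. By (4.8) and Lemma 4.4, at that time

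$$
N\le\big(e^{-\nu T/8}+o(1)\big)\ell,
$$

and so $X+N\le(1/4+o(1))\ell$. Meanwhile $\bar F$ has been multiplied by at most $e^{-\nu T/4}\le1/16$. Resetting the center changes $X+N$ by $O(|\delta_e|)=o(\ell)$. For large $\tau$, the next window therefore starts with $\ell$ reduced at least by half.

The reference centers thus move by a total of at most $C_\tau d_0$. The plasticity variables and the outputs $s_n\chi_n$ stay within $C_\tau d_0$ of their stationary values in $L^1$. Variation of constants in the first equation of (2.1) gives the same bound for $u_n$ in $C^1_b$. For small $d_0$, the solution never reaches the boundary of $\mathcal B$.

The windows therefore continue forever. The reference centers converge geometrically, and the same estimates give exponential convergence to a translate of the bump. ∎

### 4.5. Counterexamples

**Corollary 4.5.** *Use the weights of [6, Table 1], except that $\sigma_{ei}=\infty$ or $\sigma_{ei}=\tau^2$. There is $\gamma>0$ such that, for all large $\tau$, there are two networks of the form (2.1) with these properties.*

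1. *They have the same regular bump and the same sixteen sign case operators.*
2. *Each operator has a complex pair with real part $(\gamma+o(1))\tau^{-1/2}$ and frequency bounded away from zero. In the symmetric cases, this is a breathing pair.*
3. *The bump is exponentially stable in the first network and unstable in the second.*

*Proof.* Fix $0<\nu_1<\nu_2<1<\mu$. Choose $Q$ small enough that Theorem 4.1 applies, for both values of $\nu$, to the limiting bump with global inhibition in Appendix A. The constant $k$ is strictly decreasing in $\nu$, so we can choose $\gamma$ with

$$
\gamma_*(\nu_2)<\gamma<\gamma_*(\nu_1).
$$

Appendix A supplies a Hopf family with this $\gamma$. Add the plasticity (4.1) with $\nu=\nu_1$ and with $\nu=\nu_2$. The two networks share $Q_i=Q$, $\lambda_{qi}=\mu/\tau$, $\alpha_i$ and $\tau_{ri}$, which proves property 1. Parts (c) and (a) of Theorem 4.1 give property 3.

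With all gains equal to one, the $4\times4$ characteristic determinant of (3.1) factors into $\det(\lambda I-J)$ and a real quadratic for the odd modes. That quadratic has the translation root $0$, so both its roots are real. Hence $\rho+i\omega$ is a simple root, uniformly separated from the others. Near it, every gain in (3.2) is $1+O(\tau^{-1})$.

By Rouché's theorem, each sign case has an eigenvalue $\rho+i\omega+O(\tau^{-1})$. In the symmetric cases, the same argument applies to (3.3). This proves property 2. ∎

The first network disproves the conjecture of [6]. It also satisfies the hypotheses of Theorem 3.2 with a fixed $K_0$, except that $C_0$ is replaced by $\gamma/2$. The margin in that theorem therefore cannot be reduced to any $o(\tau^{-1/2})$. Together, the two networks show that no criterion based only on the bump and its sixteen operators can always decide stability.

## 5. Discussion

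The sign case test correctly predicts breathing once its growth rates exceed a margin of order $\tau^{-1/2}$, provided the frequencies stay bounded below. This order is the best possible. It arises because an oscillation growing at rate $v$ has a time of order $1/v$ to modify the synapses it crosses. It thereby acquires a damping of order $1/(v\tau)$. The linear growth rate must supply both $v$ and this damping, and their sum is smallest when $v$ is of order $\tau^{-1/2}$.

The sixteen operators describe an edge that advances into rested tissue or retreats through saturated tissue. An oscillating edge also returns to sites that it left a moment earlier. Their efficacy depends on the recovery rate $\nu/\tau$, which enters the threshold through $k_{\rm in}$ and enters none of the operators. Adding switching rules between the operators cannot restore this dependence.

Our results have several limits. Theorem 3.2 does not cover odd oscillatory modes or vanishing frequencies. Theorem 4.1 is asymptotic, and we have not computed $Q_0$ or the required size of $\tau$. It also assumes exact balance and $\nu<1<\mu$. With the time constants tabulated in [6], this ordering means $\beta_i>2/3$, well above the value $0.01$ used there. We therefore make no claim that particular points in the stability diagrams of [6] are misclassified.

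For the original width $\sigma_{ei}=2$, Appendix A shows that (4.2) is still the threshold for even perturbations. In that case the bump center can move on the same timescale $\sqrt\tau$ as the breathing amplitude. Whether this motion lowers the threshold for general perturbations remains open.

## Appendix A. Explicit Hopf Families

Take the weights tabulated in [6]:

$$
A_{ee}=0.5,\quad A_{ei}=A_{ie}=0.15,\quad A_{ii}=0.01,\quad\sigma_{ee}=1,\quad\sigma_{ie}=\sigma_{ii}=2 .
$$

Prescribe $a_e=a_i=a$, and define the thresholds by $\theta_n=U_n(a)$. The profile $U_i(x)=0.14\int_{-a}^ae^{-|x-y|/2}dy$ is strictly decreasing for $x>0$, and $\mathcal G_i=0.14(1-e^{-a})$.

**Global or broad inhibition.** For $\sigma_{ei}=\infty$, the profile $U_e(x)=0.5\int_{-a}^ae^{-|x-y|}dy-0.3a$ is also strictly decreasing for $x>0$, so the bump is regular. We have $\mathcal G_e=(1-e^{-2a})/2$ and

$$
\operatorname{tr}J=\frac{41e^{-2a}-2e^{-a}-15}{14(1-e^{-2a})}.
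$$

The trace changes sign at $e^{-a}=(1+\sqrt{616})/41\approx0.630$. At this point, $\det J\approx2.96>0$, $W\approx0.314$ and $(\theta_e,\theta_i)\approx(0.163,0.104)$.

For any $\gamma$, the intermediate value theorem gives half-widths converging to this value with $\operatorname{tr}J=2\gamma\tau^{-1/2}$. This is a Hopf family.

The construction also works for $\sigma_{ei}=\tau^2$, because $J$ is continuous in $1/\sigma_{ei}$. Regularity persists because $U_e$ converges locally in $C^1$, while its excitatory part alone is below threshold for large $|x|$.

**The original width.** For $\sigma_{ei}=2$,

$$
\operatorname{tr}J=\frac{410e^{-2a}-101e^{-a}-63}{14(1-e^{-a})(7+10e^{-a})}.
$$

The trace changes sign at $e^{-a}\approx0.534$. At this point, $\det J\approx1.30>0$, $W\approx0.235$ and $(\theta_e,\theta_i)\approx(0.218,0.130)$.

For $a$ near this value and $0<x\le a$,

$$
U_e'(x)=-e^{-a}\sinh x+0.3e^{-a/2}\sinh(x/2)<0 .
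$$

For $x>a$, we have $U_e(x)=e^{-x}\sinh a-0.6e^{-x/2}\sinh(a/2)$, which decreases while positive and then stays negative. The bump is regular, and we again obtain a Hopf family for every $\gamma$.

## Appendix B. The Threshold Constant

Substituting $u=e^{-vs}$ gives $\int_0^\infty\Phi(e^{-vs})\,ds=v^{-1}\int_0^1\Phi(u)\,du/u$. By (4.10) and Fubini's theorem,

$$
\int_0^1\Phi(u)\frac{du}u=\frac1\pi\int_0^1\frac{p(u)}u\int_0^u\sqrt{1-y^2}\,dy\,du=\frac1{2\pi^2}\int_0^1\arccos u\,\Big(\sqrt{1-u^2}+\frac{\arcsin u}u\Big)du .
$$

The first term in the last integral is $\int_0^{\pi/2}x\sin^2x\,dx=\pi^2/16+1/4$.

For the second term, put $u=\sin x$ and integrate by parts. Using $-\log\sin x=\log2+\sum_{j\ge1}j^{-1}\cos2jx$, we find

$$
\int_0^{\pi/2}x\Big(\frac\pi2-x\Big)\cot x\,dx=-\int_0^{\pi/2}\Big(\frac\pi2-2x\Big)\log\sin x\,dx=\sum_{j\text{ odd}}\frac1{j^3}=\frac78\zeta(3).
$$

Adding the two terms and dividing by $2\pi^2$ gives $\Phi_0=(\pi^2+4+14\zeta(3))/(32\pi^2)$.
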